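# Maximum Likelihood under many constraints: the Number and the Profile of the Degenerate Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Chaudhuri showed that a single biased estimating equation makes empirical likelihood place an anomalously large weight on one extreme observation. We study this degeneracy when the number $d$ of equations tends to infinity with $d=o(n)$.

Our sharp results concern one equation with bias $a>0$ and a Weibull-type tail, together with $d-1$ equations which, given the first, are independent, standardised and sub-Gaussian. After a linear change of coordinates, this includes every non-singular Gaussian model whose bias has fixed Mahalanobis length. We show that, to first order, the degenerate mass is shared by $k=da/(a+b)$ observations, provided $k\to\infty$. Here $b$ is the reciprocal hazard rate of the tail at an explicit level. Thus $k/d$ tends to one for Gaussian errors, to a proper fraction for Laplace errors, and to zero for stretched exponential errors. In each case the rescaled weights follow the exponential law. We locate these weights, and obtain two-term expansions of the multiplier of the biased equation and of Wilks' statistic.

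As a consequence, in mis-specified Gaussian linear models for a mean with $d$ over-identifying restrictions, the empirical likelihood estimator is asymptotically normal at the rate $\sqrt{d\log(n/d)}$. For dependent equations whose log-density has curvature bounded above and below, with a bias of order one in any direction, we show that the effective sample size has order between $d$ and $d\log(n/d)$.

## 1 Introduction

Empirical likelihood [2, 3] fits a distribution to a sample by maximising the product of the weights on the observations, subject to estimating equations. If the equations are unbiased and few in number, the optimal weights are all close to $1/n$.

Ghosh and Chaudhuri [1] examined a single biased equation with unbounded errors. They proved that one extreme observation absorbs the bias. If $a$ is the bias and $\mathfrak M_n$ is the size of the largest error, that observation gets weight about $|a|/\mathfrak M_n$, and Wilks' statistic is about $2n|a|/\mathfrak M_n$. They left the case of several equations open. Their bivariate experiment shows several large weights, and these do not sit on the observations of largest norm.

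In this paper we take up the problem when the number $d$ of equations grows with $n$. We ask how many weights degenerate, how large they are, where they lie, and what this costs in estimation.

The number of degenerate weights turns out to depend on both the bias and the tail, through the formula $k=da/(a+b)$. Their profile does not: the $j$-th largest is approximately proportional to $\log(k/j)$. The sample maximum is replaced throughout by a quantile of order about $d/n$. We prove these statements for one biased equation accompanied by conditionally independent unbiased ones, under (A1)–(A3) of Section 3. For Gaussian data this structure entails no loss of generality, and the results hold for every $d\to\infty$ with $d=o(n)$. Section 5 gives coarser results for a class of dependent equations, and shows that in this class the degeneracy disappears when $d$ is proportional to $n$.

Earlier work on empirical likelihood in growing dimension mainly concerns unbiased equations [5, 6, 7], or removes invalid equations by penalisation [8]. Under mis-specification, Schennach [4] showed that the estimator can fail to be $\sqrt n$-consistent when the equations are unbounded. Section 4 gives its rate and limit law in a model with many equations. The scale $\sqrt{2\log(n/d)}$ of our Gaussian results is familiar from the geometry of random polytopes [9].

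The method of [1] locates the root of a monotone random function of one variable, and is not available here. We instead reduce the problem to a convex programme for the weights of the extreme observations. We solve that programme with Gordon's comparison inequality [10] and its convex converse [11, 12].

The extension to non-Gaussian equations borrows two ideas. The first is the separate treatment of large coordinates, from Oymak and Tropp [13]. The second is a Lindeberg exchange based on polynomial approximation, as in Montanari and Saeed [14]. The error terms in [13] depend on the ambient dimension $n$, which here may be arbitrarily large relative to $d$. We therefore prove the comparison that we need.

## 2 Set up and Model

### 2.1 Notations and Problem Description

Let $h_1,\dots,h_n\in\mathbb R^d$ be i.i.d. values of the estimating function, where $d=d_n$ and $\mathbb Eh_1\neq0$. The optimal weights are
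$$\hat w=\operatorname{argmax}\Big\{\prod_i w_i:\ w_i>0,\ \sum_iw_i=1,\ \sum_iw_ih_i=0\Big\}.$$
The problem is *feasible* if the constraint set is non-empty. An invertible linear transformation of the $h_i$ leaves $\hat w$ unchanged. We write $\hat w_{(1)}\ge\dots\ge\hat w_{(n)}$ for the ordered weights, and set
$$\mathbf L=-2\sum_i\log(n\hat w_i),\qquad N_{\rm eff}=\Big(\sum_i\hat w_i^2\Big)^{-1},\qquad \ell=\log\frac nd .$$
These are Wilks' statistic, the effective sample size, and the logarithmic scale of the problem.

The Euclidean norm is $|\cdot|$, and $t_\pm=\max(\pm t,0)$. Functions of vectors act coordinatewise. The constants $c,C>0$ do not depend on $n$. An event holds *w.h.p.* if its probability tends to one.

### 2.2 An Illustrative Example

**Example 2.1.** Let the first coordinate of $h_i$ have mean $1$ and variance $1$. Let the other $d-1$ coordinates be fair signs, independent of it and of each other. Suppose $d\to\infty$ and $d=o(n)$.

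If the first coordinate is Gaussian, our theorems show that about $d$ weights degenerate. Their total mass is about $(2\ell)^{-1/2}$, and $N_{\rm eff}\sim d\ell$. If it is Laplace, only about $d/(1+2^{-1/2})\approx0.586\,d$ weights degenerate, and their total mass is about $\sqrt2/\ell$.

The signs carry no information about the first coordinate. Nevertheless, they spread the degenerate mass and raise the effective sample size.

### 2.3 Preliminary Considerations

When the problem is feasible, $n\hat w_i=1/(1+\hat\lambda\cdot h_i)$, where $\hat\lambda$ is a critical point of $\sum_i\log(1+\lambda\cdot h_i)$; see [2]. For $v\in(0,\infty)^n$, put
$$F(v)=\sum_i(v_i-1-\log v_i).$$
Along any ray, $F$ is smallest where $\sum_i v_i=n$. Hence $\hat v=n\hat w$ minimises $F$ subject only to $\sum_iv_ih_i=0$, and $F(\hat v)=\mathbf L/2$. Since $uv-1-\log v\ge\log u$ for $u,v>0$, we also have
$$F(v)+\hat\lambda\cdot\sum_iv_ih_i\ \ge\ \mathbf L/2\qquad\text{for all }v\in(0,\infty)^n. \tag{1}$$

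## 3 Main Results

Write $h_i=(x_i,y_i)\in\mathbb R\times\mathbb R^{d-1}$. We make the following assumptions.

* **(A1)** (The biased equation) The law of $x_1$ is fixed, with mean $a>0$ and finite variance. The function $H(z)=-\log\mathbb P(x_1<-z)$ is finite, and is $C^1$ for large $z$. Its derivative is regularly varying at infinity with index $\gamma-1$, for some $\gamma>0$.

* **(A2)** (The other equations) Given $x_1$, the coordinates of $y_1$ are independent, with mean $0$, variance $1$, and sub-Gaussian norms bounded by a fixed constant.

Let $M=M_n$ be the largest solution of
$$ne^{-H(M)}\Big(1+\frac1{aH'(M)}\Big)=d .$$
If $d=o(n)$, then $M$ exists for large $n$ and tends to infinity. Define
$$b=\frac1{H'(M)},\qquad \tau=\frac a{a+b},\qquad k=\tau d=n\,\mathbb P(x_1<-M).$$

* **(A3)** (Growth) We have $d=o(n)$ and $k\to\infty$.

Assumption (A1) covers Gaussian ($\gamma=2$), Laplace and logistic ($\gamma=1$), and stretched exponential ($\gamma<1$) errors. We show in (5) below that $H(M)\sim\ell$ and $b=\ell^{1/\gamma-1+o(1)}$. For Gaussian, Laplace and logistic errors, $b$ is bounded, so $k\to\infty$ just means $d\to\infty$. For any $\gamma$, it suffices that $d\ge(\log n)^{1/\gamma}$.

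### 3.1 Asymptotic behaviour of $\hat\lambda$

Let $\hat\lambda_1$ be the multiplier of the biased equation.

**Theorem 3.1.** *Under (A1)–(A3), the problem is feasible w.h.p., and*
$$\hat\lambda_1=\frac1M-\frac{\tau b}{M^2}+o_P\Big(\frac b{M^2}\Big).$$

For a single equation, the leading term is the reciprocal of the sample maximum [1]. Here about $k$ observations lie beyond $-M$, and the other equations keep their weights positive.

### 3.2 Degeneracy in the Optimal Weights

The next theorem is our main result.

**Theorem 3.2.** *Assume (A1)–(A3).*

*(i) (Number and profile) We have*
$$\sum_{j=1}^n\Big(\hat w_{(j)}-\frac a{kM}\Big(\log\frac kj\Big)_+\Big)^2=o_P\Big(\frac{a^2}{kM^2}\Big). \tag{2}$$
*In particular, for every fixed $t>0$,*
$$\#\Big\{i:\hat w_i>\frac{ta}{kM}\Big\}=k\big(e^{-t}+o_P(1)\big),\qquad N_{\rm eff}=\frac{kM^2}{2a^2}\big(1+o_P(1)\big). \tag{3}$$

*(ii) (Mass) The $\lfloor k\rfloor$ largest weights sum to $(a/M)(1+o_P(1))$. So do the weights that exceed $\ell^{4+4/\gamma}/n$.*

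*(iii) (Location) Let $G_2$ have density $te^{-t}$ on $(0,\infty)$, and let $Z$ be an independent standard normal variable. For every continuous $\psi$ with compact support,*
$$\frac Ma\sum_i\hat w_i\,\psi\Big(\frac{-x_i-M}b\Big)=\mathbb E\,\psi\big(G_2+\sqrt{2\tau}\,Z-\tau\big)+o_P(1).$$

None of these limits depends on the distribution of $y_1$. The Gaussian term in (iii) is the effect of the unbiased equations on the choice of degenerate observations. It vanishes in the limit exactly when $k/d\to0$.

### 3.3 Wilks' Statistic under mis-specification

**Theorem 3.3.** *Under (A1)–(A3),*
$$\mathbf L=2n\,\mathbb E\Big[\log\Big(1+\frac{x_1}M\Big);\,x_1\ge-\frac M2\Big]-\frac{2nab}{M^2}\big(1+o_P(1)\big)=\frac{2na}M\big(1+o_P(1)\big).$$

A non-singular Gaussian vector can be whitened and then rotated so that its mean lies on the first axis. Then (A1) and (A2) hold, with $M\sim\sqrt{2\ell}$ and $b\to0$. This gives the following corollary.

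**Corollary 3.4.** *Let $h_1\sim N(\mathbf a,\Sigma)$, where $\Sigma$ is non-singular and $a=(\mathbf a^\top\Sigma^{-1}\mathbf a)^{1/2}>0$ is fixed. If $d\to\infty$ and $d=o(n)$, then (2) holds with $k\sim d$, and*
$$\mathbf L=\frac{\sqrt2\,na}{\sqrt{\log(n/d)}}\big(1+o_P(1)\big),\qquad N_{\rm eff}=\frac{d\log(n/d)}{a^2}\big(1+o_P(1)\big).$$

## 4 The estimation perspective

Suppose we also observe $z_i=\theta_*+Bh_i+\varepsilon_i\in\mathbb R^p$, where $p$ is fixed and $B$ is non-random. The $\varepsilon_i$ are i.i.d. and independent of the $h_i$. They have a fixed law, with mean zero and covariance $V$.

For the estimating function $(h_i,z_i-\theta)$, the maximum empirical likelihood estimator is $\hat\theta=\sum_i\hat w_iz_i$. Since the equations are biased, the regression intercept $\theta_*$ plays the role of a pseudo-true value.

**Theorem 4.1.** *In this setting, under (A1)–(A3),*
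$$\frac{M\sqrt k}{\sqrt2\,a}\,(\hat\theta-\theta_*)\Rightarrow N(0,V)\qquad\text{and}\qquad\sqrt{N_{\rm eff}}\,(\hat\theta-\theta_*)\Rightarrow N(0,V).$$

**Corollary 4.2.** *Let $X_i\sim N(\mathbf m,\Sigma)$ in $\mathbb R^{d+p}$, with $\Sigma$ non-singular. Use the estimating function $X_i-\Gamma\theta$, where $\Gamma$ has full column rank $p$, with $p$ fixed. Suppose that*
$$a^2=\min_\theta\,(\mathbf m-\Gamma\theta)^\top\Sigma^{-1}(\mathbf m-\Gamma\theta)>0$$
*is fixed, and let $\theta_*$ be the minimiser. If $d\to\infty$ and $d=o(n)$, then*
$$\frac{\sqrt{d\log(n/d)}}a\,(\Gamma^\top\Sigma^{-1}\Gamma)^{1/2}(\hat\theta-\theta_*)\Rightarrow N(0,I_p).$$

Thus the estimator has the usual covariance formula, with $n$ replaced by $d\log(n/d)/a^2$. The observable quantity $N_{\rm eff}$ estimates this replacement with vanishing relative error.

## 5 Degeneracies under dependent constraints

The order of magnitude of the degeneracy does not require independence, or a special direction for the bias. Fix $K\ge1$ and assume the following.

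* **(B1)** The vector $h_1$ has density $e^{-U}$, with $U\in C^2$ and $K^{-1}I\preceq\nabla^2U\preceq KI$.
* **(B2)** We have $K^{-1}\le|\mathbb Eh_1|\le K$.

**Theorem 5.1.** *Assume (B1) and (B2).*

*(i) Let $d\to\infty$ and $d=o(n)$. Then the problem is feasible w.h.p., and the set $\mathcal I=\{i:n\hat w_i\ge\ell\}$ has $O_P(d)$ elements. Moreover, w.h.p.,*
$$\frac c{\sqrt\ell}\le\sum_{i\in\mathcal I}\hat w_i\le\frac C{\sqrt\ell}\qquad\text{and}\qquad N_{\rm eff}\ge cd .$$
*Finally, $N_{\rm eff}=O_P(d\ell)=o_P(n)$.*

*(ii) Let $\delta n\le d\le n$ for a fixed $\delta>0$. Then w.h.p. either the problem is infeasible or $N_{\rm eff}\ge cn$.*

Corollary 3.4 shows that the upper bound $d\ell$ cannot be improved.

## 6 Discussion

The formula for $k$ has a simple heuristic reading, which is not used in the proofs. Suppose that $k$ observations nearly saturate the constraints $1+\lambda\cdot h_i>0$. They fix $k$ directions of $\lambda$. The other $d-k$ directions are held only by the bulk of the sample, with stiffness $n$.

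A typical extreme observation would violate its constraint by $b/M$. Removing that violation takes a weight $n\hat w_i\approx(b/M)\,n/(d-k)$. The $k$ weights must total $a/M$ in order to cancel the bias. This gives $kb=a(d-k)$.

Our sharp constants use the structure in (A1) and (A2). Under (B1) and (B2), we determine $N_{\rm eff}$ only up to a factor $\ell$. We do not treat power-law tails or the case of bounded $k$. Theorem 3.3 gives an expansion of $\mathbf L$, but not its fluctuations.

## 7 Reduction to the extreme observations

In this section we collect preliminary facts, state three propositions, and deduce the results of Sections 3 and 4. The propositions are proved in Sections 8 and 9.

### 7.1 Scales and preliminary facts

Let $m=d-1$, and let $Y$ be the $n\times m$ matrix with rows $y_i$. Put
$$e_i=\frac{-x_i-M}b,\qquad R=\frac{na}{kM},\qquad\mathcal E=\frac{nab}{M^2},\qquad A=\ell^{4+4/\gamma},$$
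$$I_*=\{i:x_i\ge-M/2\},\qquad\Phi=\sum_{i\in I_*}\log(1+x_i/M).$$
For $z,z'\in\mathbb R^n$, define
$$\langle z,z'\rangle=\frac{z\cdot z'}k,\qquad\|z\|=\frac{|z|}{\sqrt k},\qquad D(z)=\frac{|Y^\top z|}{\sqrt{kd}}. \tag{4}$$

Karamata's theorem [16] gives $M/b\sim\gamma H(M)$ and $M=H(M)^{1/\gamma+o(1)}$. Since $\ell=H(M)-\log(1+b/a)$, we obtain
$$H(M)\sim\ell,\qquad M=\ell^{1/\gamma+o(1)},\qquad M/b\sim\gamma\ell,\qquad\mathcal E/n=\ell^{-1-1/\gamma+o(1)}. \tag{5}$$
In particular, $n/\sqrt A$ and $nAe^{-c\ell}$ are $o(\mathcal E)$. Recall also that $d=ne^{-\ell}$.

**The biased coordinate.** We have $(n/k)\,\mathbb P(e_1>t)=\exp\{H(M)-H(M+tb)\}$. By the uniform convergence theorem for $H'$, this tends to $e^{-t}$. By Potter's bounds, it is at most $\exp(-ct^{\min(1,\gamma/2)})$ for $t\ge1$.

Also, $H(M)-H(M-tb)\le Ct$ for all $t\ge0$. For $tb\le M/2$ this follows from uniform convergence. For larger $t$ it follows from $H(M)\le CM/b$. Finally, $\mathbb P(x_1<-\eta M)=\exp\{-(\eta^\gamma+o(1))\ell\}$.

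Chebyshev's and Markov's inequalities, with a union bound over integer $t$, now give the following. The limits hold in probability, and the bounds hold w.h.p.

* **(X1)** The measure $k^{-1}\sum_i\delta_{e_i}$ converges vaguely on $\mathbb R$ to $e^{-t}dt$. Moreover, $\langle1,e_+^4\rangle\le C$, and $\#\{i:e_i>-t\}\le Cke^{Ct}$ for all $t\ge0$.
* **(X2)** We have $n^{-1}\sum_i x_i\to a$ and $\sum_i x_i^2\le Cn$. For each $\eta>0$, $\#\{i:x_i<-\eta M\}\le ne^{-c(\eta)\ell}$.

It suffices to prove our claims along a further subsequence of any given subsequence. We may therefore assume that $\tau$ converges, and that (X1) and (X2) hold almost surely for large $n$. **Through Section 9 we condition on the $x_i$**, unless stated otherwise.

By (X1), $\|e_+\|\to\sqrt2$. By (X2), for every index set $I$,
$$\sum_{i\in I}|x_i|\le C\sqrt{n|I|},\qquad\sum_{i\in I_*}\frac{x_i}{1+\lambda x_i}=na(1+o(1))\quad\text{uniformly for }0\le\lambda M\le\tfrac43 . \tag{6}$$
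The second statement uses $|x_i/(1+\lambda x_i)-x_i|\le3\lambda x_i^2$ on $I_*$. Integrating it over $\lambda$ gives $\Phi\sim na/M$.

**The other coordinates.** Let $Y_I$ consist of the rows of $Y$ indexed by $I$. With probability at least $1-2e^{-t^2}$, we have $\big||Y_I\omega|-\sqrt{|I|}\big|\le C(\sqrt m+t)$ for all unit $\omega$ [15, Theorem 4.6.1]. We use two consequences.

* **(Y1)** If $I$ is non-random and $|I|\sim n$, all singular values of $Y_I$ equal $\sqrt n(1+o_P(1))$.
* **(Y2)** Fix $\eta,C_0>0$, and let $I_\beta=\{i:|\beta\cdot y_i|>\eta\}$. W.h.p., for all $|\beta|\le C_0/\ell$,
$$|I_\beta|<d,\qquad\sum_{i\in I_\beta}(\beta\cdot y_i)^2\le Cd\ell|\beta|^2,\qquad\sum_{i\in I_\beta}|\beta\cdot y_i|\le d .$$

To see (Y2), a union bound gives $\max_{|I|=d}\|Y_I\|_{\rm op}^2\le Cd\ell$ w.h.p. If $|I_\beta|\ge d$, then $\eta^2d\le Cd\ell|\beta|^2=O(d/\ell)$, which is impossible. The other two bounds follow.

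**The candidate profile.** Let $g\sim N(0,I_n)$ be independent of $Y$, and set
$$f=e+\sqrt{2\tau}\,g-\tau .$$
For fixed $t\in\mathbb R$ and $\psi$ as in Theorem 3.2, the following hold up to $o_P(1)$:
$$\begin{gathered}k^{-1}\#\{i:f_i>t\}=e^{-t},\qquad\langle1,f_+\rangle=1,\qquad\|f_+\|^2=2,\qquad\langle g,f_+\rangle=\sqrt{2\tau},\\ \langle e,f_+\rangle=2-\tau,\qquad\langle\psi(e),f_+\rangle=\mathbb E\psi(G_2+\sqrt{2\tau}Z-\tau).\end{gathered} \tag{7}$$

Indeed, each left side is $k^{-1}$ times a sum of independent terms. For $e_i<0$, the first two moments of the $i$-th term are $O(\exp(-ce_i^2))$. For $e_i\ge0$, they are $O(1+e_i^2)$ and $O(1+e_i^4)$ respectively. By (X1), the variance is $O(1/k)$, and the mean approaches the corresponding integral against $e^{-t}dt\otimes N(0,1)$. The map $(e,g)\mapsto(f,g)$ carries this measure to $e^{-t}dt\otimes N(\sqrt{2\tau},1)$, which gives (7).

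### 7.2 Three propositions

Define
$$\mathcal V=\Big\{v\in(0,\infty)^n:\sum_iv_ih_i=0,\ \sum_iv_i\le2n\Big\},\qquad\mu(v)=\frac{v\,1_{\{v>A\}}}R .$$
The first proposition bounds $F$ from below in terms of the large weights alone.

**Proposition 7.1.** *Let $s=s_n$ be a bounded sequence. Uniformly in $v\in\mathcal V$, with $\mu=\mu(v)$,*
$$\frac{F(v)-\Phi}{\mathcal E}\ge s\big(\langle1,\mu\rangle-1\big)-\Big(1-\frac{sb}M\Big)\langle e,\mu\rangle+\sqrt2D(\mu)-(1-\tau)-o_P(1).$$

The second supplies nearly optimal vectors.

**Proposition 7.2.** *Fix $\epsilon>0$. For large $n$, with probability at least $1-\epsilon$, there are vectors $v=v(\rho)\in(0,\infty)^n$, affine in $\rho\in[0,2]$, such that*
$$Y^\top v=0,\qquad v\cdot x=na(1-\rho+o(1)),\qquad\sum_iv_i\le2n,\qquad\|v/R\|\le\tfrac74\rho+o(1),$$
$$F(v)+\frac{v\cdot x}M\le\Phi+\mathcal E\big[-(2-\tau)\rho+(1-\tau)\rho^2+\epsilon\big].$$

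For the third, put
$$\mathcal K=\{\mu\ge0:\ \|\mu\|\le2,\ \langle1+|e|,\mu\rangle\le10\},\qquad\Lambda(\mu)=\langle\tau-e,\mu\rangle+\sqrt2D(\mu).$$
Inside $\langle\cdot,\cdot\rangle$, absolute values are taken coordinatewise. Call a sequence of non-random functions $\Delta_n:\mathbb R^n\to\mathbb R$ a *test* if its Lipschitz constants for $\|\cdot\|$ are bounded and $\Delta_n(f_+)=o_P(1)$.

**Proposition 7.3.** *(a) We have $\min_{\mathcal K}\Lambda\ge-o_P(1)$.*

*(b) For every test $\Delta_n$ and every $\epsilon>0$, there is $c>0$ with the following property. W.h.p., every $\mu\in\mathcal K$ with $|\Delta_n(\mu)|\ge\epsilon$ satisfies $|\langle1,\mu\rangle-1|+\Lambda(\mu)\ge c$.*

### 7.3 Proofs of the theorems

*Proof of Theorems 3.2 and 3.3.* In Proposition 7.2, choose $\rho=1+o(1)$ so that $v\cdot x=0$, and let $\epsilon$ tend to zero slowly. We obtain $\epsilon_n\to0$ such that, w.h.p., the convex set
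$$\mathcal V_*=\{v\in\mathcal V:F(v)\le\Phi-(1-\epsilon_n)\mathcal E\}$$
contains a vector $v^*$ with $\|v^*/R\|<2$. In particular, the problem is feasible and $\hat v\in\mathcal V_*$.

Consider any $v\in\mathcal V_*$ with $\|v/R\|\le2$, and let $\mu=\mu(v)$. Then
$$\|v/R-\mu\|\le(AM/a)\sqrt{k/n}\to0,\qquad\langle e_+,\mu\rangle\le2\sqrt2+o(1).$$
Proposition 7.1 with $s=1$ gives $\langle1+e_-,\mu\rangle\le2+2\sqrt2+o_P(1)$. Hence $\mu\in\mathcal K$. Applying the proposition again with $s=\tau\pm1$, we get
$$|\langle1,\mu\rangle-1|+\Lambda(\mu)\le\frac{F(v)-\Phi}{\mathcal E}+1+o_P(1)\le o_P(1). \tag{8}$$
By Proposition 7.3(b), every test satisfies $\Delta_n(v/R)=o_P(1)$, uniformly over these $v$.

Take the test $\Delta_n(z)=\|z\|-\sqrt2$. It shows that w.h.p. no $v\in\mathcal V_*$ has $\|v/R\|=2$. The segment from $v^*$ to $\hat v$ lies in $\mathcal V_*$, so $\|\hat v/R\|<2$. Therefore (8) applies to $\hat v$, and
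$$\Delta_n(\hat v/R)=o_P(1)\qquad\text{for every test.} \tag{9}$$

Now take $\Delta_n(z)=\|z^\downarrow-((\log(k/j))_+)_{j\le n}\|$, where $z^\downarrow$ is the decreasing rearrangement of $z$. This function is 1-Lipschitz. By (7), the step function $t\mapsto(f_+)^\downarrow_{\lceil kt\rceil}$, extended by zero, converges pointwise in probability to $(\log(1/t))_+$. Its $L^2(0,\infty)$ norm converges to the norm of that limit. Hence it converges in $L^2$, and $\Delta_n$ is a test.

Since $\hat w=(a/kM)\,\hat v/R$, equation (9) gives (2). Both statements in (3) follow from (2). So does the first statement of (ii), by Cauchy–Schwarz.

For (iii), use the test $\Delta_n(z)=\langle\psi(e),z\rangle-\mathbb E\psi(G_2+\sqrt{2\tau}Z-\tau)$. Its Lipschitz constant is $\|\psi(e)\|=O(1)$.

Finally, (8) and Proposition 7.3(a) give
$$\langle1,\mu(\hat v)\rangle=1+o_P(1),\qquad\mathbf L/2=\Phi-\mathcal E(1+o_P(1)). \tag{10}$$
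The first relation completes (ii). Unconditionally, $\operatorname{Var}\Phi=O(n)=o(\mathcal E^2)$, so the second relation proves Theorem 3.3. ∎

*Proof of Theorem 3.1.* Feasibility was shown above. Put $\kappa=(\hat\lambda_1-1/M)M^2/b$. Insert the vector $v(\rho)$ of Proposition 7.2 into (1), and use (10). For large $n$, with probability at least $1-2\epsilon$,
$$\kappa\,(1-\rho+o(1))\ge-(1-\rho)\big(1-(1-\tau)\rho\big)-2\epsilon\qquad\text{for all }\rho\in[0,2].$$
Taking $\rho=1\pm\sqrt\epsilon$ gives $|\kappa+\tau|\le C\sqrt\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 4.1 and Corollary 4.2.* Since $\sum_i\hat w_ih_i=0$, we have $\hat\theta-\theta_*=\sum_i\hat w_i\varepsilon_i$. By (2), $\hat w_{(1)}/|\hat w|\to0$ in probability. Lindeberg's theorem, applied conditionally on the $h_i$, together with (3) proves the theorem.

For the corollary, choose a $d\times(d+p)$ matrix $Q$ with $Q\Gamma=0$, $Q\Sigma Q^\top=I$ and $Q\mathbf m=(a,0,\dots,0)^\top$. Put $S=\Gamma^\top\Sigma^{-1}\Gamma$, and
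$$h_i=QX_i,\qquad\varepsilon_i=S^{-1/2}\Gamma^\top\Sigma^{-1}(X_i-\Gamma\theta_*).$$
Then $\varepsilon_i\sim N(0,I_p)$ is independent of $h_i$. The constraint $\sum_iw_i(X_i-\Gamma\theta)=0$ is equivalent to the pair $\sum_iw_ih_i=0$ and $S^{1/2}(\theta-\theta_*)=\sum_iw_i\varepsilon_i$. Now apply the theorem. ∎

## 8 A Gaussian comparison

Put
$$W(\mu)=\|\mu\|-\sqrt\tau\,\langle g,\mu\rangle .$$
The following lemma lets us replace $D$ by $W$. We first use it to prove Proposition 7.3, and then prove the lemma.

**Lemma 8.1.** *Let $\mathcal S=\mathcal S_n\subset\mathcal K$ be non-random, non-empty and compact. Let $t=t_n$ be bounded.*

*(a) If $\min_{\mathcal S}W\ge t$ w.h.p., then $\min_{\mathcal S}D\ge t-o_P(1)$.*

*(b) Suppose that $\mathcal S$ is convex, that $\mathcal S\subset[0,T]^n$ for a fixed $T$, and that $t\ge0$. If $\min_{\mathcal S}W\le t$ w.h.p., then $\min_{\mathcal S}D\le t+o_P(1)$.*

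*Proof of Proposition 7.3.* Let $\chi=\chi_n$ be non-random, continuous and uniformly bounded on $\mathcal K$. Cut $\mathcal S$ into boundedly many compact sets, on each of which $\chi$ varies by at most $\delta$. Apply Lemma 8.1(a) to each set, and let $\delta\to0$. This shows that
$$\min_{\mathcal S}(\chi+\sqrt2W)\ge t\ \text{ w.h.p.}\quad\Longrightarrow\quad\min_{\mathcal S}(\chi+\sqrt2D)\ge t-o_P(1). \tag{11}$$

By (7), uniformly on $\mathcal K$,
$$\Lambda^g(\mu):=\langle\tau-e,\mu\rangle+\sqrt2W(\mu)=\big(\|f_+\|\|\mu\|-\langle f_+,\mu\rangle\big)+\langle f_-,\mu\rangle+o_P(1).$$
The first two terms on the right are non-negative. With (11), this proves (a).

For (b), fix $\delta\in(0,1)$, and suppose that $|\langle1,\mu\rangle-1|+\Lambda^g(\mu)\le\delta$. The following holds w.h.p. for all such $\mu\in\mathcal K$. With $\varrho=\|\mu\|/\|f_+\|$,
$$\|\mu-\varrho f_+\|^2=2\varrho\big(\|f_+\|\|\mu\|-\langle f_+,\mu\rangle\big)\le C\delta .$$
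The indices with $f_i\le-1$ contribute at most $\langle f_-,\mu\rangle\le2\delta$ to $\langle1,\mu\rangle$. There are at most $3k$ other indices. Cauchy–Schwarz therefore gives $\langle1,\mu\rangle=\varrho\langle1,f_+\rangle+O(\sqrt\delta)$.

We also have $|\langle1,\mu\rangle-1|\le2\delta$. Hence $\varrho=1+O(\sqrt\delta)$, and $\|\mu-f_+\|\le C\sqrt\delta$. For small $\delta$, this forces $|\Delta_n(\mu)|<\epsilon$. Now apply (11) to $\mathcal S=\mathcal K\cap\{|\Delta_n|\ge\epsilon\}$, with $\chi(\mu)=|\langle1,\mu\rangle-1|+\langle\tau-e,\mu\rangle$. ∎

We need three known results. Let $G$ be an $n\times m$ standard Gaussian matrix and let $g'\sim N(0,I_m)$, with $G,g,g',Y$ independent. Let $\mathcal Z\subset\mathbb R^n$ be compact.

*Matrix deviation inequality* [15, Theorem 9.1.1]. The columns of $Y$ are independent, isotropic and sub-Gaussian, so
$$\mathbb E\sup_{z\in\mathcal Z}\big||Y^\top z|-\sqrt m|z|\big|\le C\,\mathbb E\sup_{z\in\mathcal Z}|g\cdot z| . \tag{12}$$
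The same holds for $G$.

*Sudakov's inequality* [15, Section 7.4]. An $r$-separated subset $\mathcal N$ of $\mathcal Z$ satisfies $r\sqrt{\log|\mathcal N|}\le C\,\mathbb E\sup_{\mathcal Z}g\cdot z$.

*Gaussian min–max theorem* [10], [12, Theorem 3]. For continuous $\phi:\mathcal Z\to\mathbb R^m$, put
$$\Pi=\min_{z\in\mathcal Z}|G^\top z+\phi(z)|,\qquad\Pi'=\min_{z\in\mathcal Z}\big(\big||z|g'+\phi(z)\big|-g\cdot z\big)_+ .$$
Then $\mathbb P(\Pi<t)\le2\,\mathbb P(\Pi'\le t)$. If $\mathcal Z$ is convex and $\phi=0$, then also $\mathbb P(\Pi>t)\le2\,\mathbb P(\Pi'\ge t)$.

*Proof of Lemma 8.1.*

**Step 1: widths.** For $r>0$ and $q\in(0,\infty]$, let
$$\mathcal T(r,q)=\{z:\ \langle|e|,|z|\rangle\le20,\ \|z\|\le r,\ |\operatorname{supp}z|\le qk\}.$$
Let $\xi\in\mathbb R^n$ have coordinates with uniformly bounded sub-Gaussian norms. For $\delta>0$, put $\xi_i^\delta=(|\xi_i|-\delta|e_i|)_+$. By (X1), $\sum_i\exp(-c\delta^2e_i^2)\le C_\delta k$. Hence $\mathbb E\langle1,(\xi^\delta)^2+(\xi^\delta)^4\rangle\le C_\delta$.

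On $\mathcal T(r,q)$ we have $|\langle\xi,z\rangle|\le20\delta+\langle\xi^\delta,|z|\rangle$. Hölder's inequality then gives
$$\mathbb E\sup_{\mathcal T(r,q)}|\langle\xi,z\rangle|\le20\delta+C_\delta\,r\min(1,q^{1/4}). \tag{13}$$
Since $k\le d$, (12) and (13) imply
$$\lim_{r\to0}\limsup_n\mathbb E\sup_{\mathcal T(r,\infty)}D=0,\qquad\sup_{z\in\mathcal T(2,q_n)}\big|D(z)-\|z\|\big|=o_P(1)\ \text{ if }q_n\to0 . \tag{14}$$
The same holds with $G$ in place of $Y$.

**Step 2: large coordinates and nets.** Choose integers $J=J_n\to\infty$ with $J^{J+1}\le k^{1/4}$. For every $\mu\in\mathcal S$, some $j\in\{1,\dots,J\}$ satisfies
$$\|\mu\,1_{\{J^j<\mu\le J^{j+1}\}}\|^2\le4/J .$$
For such a $j$, split $\mu=\mu'+\mu''$ with $\mu''=\mu1_{\{\mu>J^{j+1}\}}$. Let $\mathcal P_j$ be the set of pairs $(\mu',\mu'')$ obtained with the index $j$. We ignore empty $\mathcal P_j$.

For these pairs, $|\operatorname{supp}\mu''|\le4k/J^{2j+2}$, so $\mu''\in\mathcal T(2,1/J)$. Also $\max_i\mu_i'\le k^{1/4}$. For each fixed integer $\nu$,
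$$\|\mu'1_I\|^2\le4\nu/J^2+4/J\qquad\text{whenever }|I|\le4\nu k/J^{2j+2}. \tag{15}$$

Fix $r>0$. By (13) and Sudakov's inequality, there is a net $\mathcal N_j\subset\mathcal P_j$ with $\log|\mathcal N_j|\le Ck/r^2$ that approximates both components of every pair to within $r$ in $\|\cdot\|$. The approximation errors lie in $\mathcal T(r,\infty)$. Define
$$\tilde D(\mu',\mu'')=\frac{|G^\top\mu'+Y^\top\mu''|}{\sqrt{kd}} .$$

**Step 3: exchanging the columns.** We claim that, for fixed $r$,
$$\max_{j\le J}\Big|\min_{\mathcal N_j}D(\mu'+\mu'')^2-\min_{\mathcal N_j}\tilde D^2\Big|=o_P(1). \tag{16}$$

Let $Y^l$ and $G^l$ denote the $l$-th columns. On $\mathcal N_j$, put
$$Z_l=\frac{Y^l\cdot(\mu'+\mu'')}{\sqrt k},\qquad\tilde Z_l=\frac{G^l\cdot\mu'+Y^l\cdot\mu''}{\sqrt k}.$$
For fixed $s>0$, define
$$\Psi=-\frac1s\log\sum_{\mathcal N_j}\exp\Big(-s\sum_{l\le m}Z_l^2\Big),$$
and define $\tilde\Psi$ in the same way from the $\tilde Z_l$. The quantities $\Psi/d$ and $\tilde\Psi/d$ differ from the two minima in (16) by at most $C/(sr^2)$.

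Replace $Z_l$ by $\tilde Z_l$, one column at a time. The $l$-th replacement changes the expression by $s^{-1}(\log X-\log\tilde X)$, where
$$X=\int e^{-sZ_l^2}\,d\pi,\qquad\tilde X=\int e^{-s\tilde Z_l^2}\,d\pi .$$
Here $\pi$ is a probability measure on $\mathcal N_j$ determined by the other columns. Condition on $\pi$.

The $\nu$-th moment of $X$ is an average, over $\nu$ pairs $p_1,\dots,p_\nu\in\mathcal N_j$, of $\mathbb E\exp\{-s\sum_{\alpha\le\nu}Z_l(p_\alpha)^2\}$. Let $I$ be the union of the supports of their second components. By (15), deleting the coordinates in $I$ from all the first components changes this expectation by $o(1)$. The same is true with $\tilde Z_l$.

After this deletion, the two expressions depend in the same way on $(Y^l_i)_{i\in I}$. They differ only in using $Y^l_i$ or $G^l_i$ for $i\notin I$. The coefficients of these variables are at most $k^{-1/4}$, and their sum of squares is bounded. Lindeberg's replacement, with a third-order Taylor remainder, bounds the difference by $C_{\nu,s}k^{-1/4}$.

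Thus $\mathbb EX^\nu-\mathbb E\tilde X^\nu\to0$ for every $\nu$, uniformly in $j$, $l$ and $\pi$. Both variables lie in $(0,1]$. By Weierstrass' theorem, the same convergence holds with any continuous function on $[0,1]$ in place of the $\nu$-th power.

Jensen's inequality gives $0\le-\log X\le s\int Z_l^2\,d\pi$. The right side has a bounded second moment, and likewise for $\tilde X$. Truncating the logarithm, we conclude that $\mathbb E\log X-\mathbb E\log\tilde X\to0$ uniformly. Summing over $l$ gives $\mathbb E\Psi-\mathbb E\tilde\Psi=o(d)$, uniformly in $j$.

The same bound shows that deleting one column changes $\Psi$ or $\tilde\Psi$ by a variable with bounded second moment. By the Efron–Stein inequality, both have variance $O(d)$. Since $J\le d^{1/4}$, Chebyshev's inequality gives $\max_j|\Psi-\tilde\Psi|=o_P(d)$. Letting $s\to\infty$ proves (16).

**Step 4: the min–max theorem.** Apply (13) on $\mathcal T(2,1/J)$, first with $\xi=g$ and then with $\xi=Yg'/|g'|$. Uniformly over all pairs, this gives
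$$g\cdot\mu''=o_P(k),\qquad g'\cdot Y^\top\mu''=o_P(k\sqrt d).$$
By (14), $D(\mu'')=\|\mu''\|+o_P(1)$. The vectors $\mu'$ and $\mu''$ have disjoint supports, and $k\le d$. Therefore, uniformly,
$$\frac{\big||\mu'|g'+Y^\top\mu''\big|-g\cdot\mu'}{\sqrt{kd}}=W(\mu'+\mu'')+o_P(1). \tag{17}$$

For (a), apply the min–max theorem conditionally on $Y$ to the finite set $\bigcup_j\mathcal N_j$, with $z=\mu'$ and $\phi(z)=Y^\top\mu''$. If two pairs have the same first component, an arbitrarily small perturbation separates them. By (17), the minimum of $\tilde D$ over the nets is at least $t-o_P(1)$. Now use (16), and then let $r\to0$ using (14).

For (b), we have $\mu''=0$ for large $n$. The convex part of the min–max theorem and (17) give $\min_{\mathcal S}\tilde D\le t+o_P(1)$. Pass to the nets using (14) for $G$, apply (16), and let $r\to0$. ∎

## 9 Bounds on the objective

### 9.1 The lower bound

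*Proof of Proposition 7.1.* Fix a small $\eta>0$. Put $\lambda=(1-sb/M)/M$ and $u_i=1+\lambda x_i$. Choose $\beta\in\mathbb R^m$ with
$$|\beta|=\sqrt{2\tau}\,b/M\qquad\text{and}\qquad\beta\cdot Y^\top\mu=|\beta|\,|Y^\top\mu| .$$
Let $t_i=\beta\cdot y_i$. By (5), $|\beta|=O(1/\ell)$, so (Y2) applies. Since $\sum_iv_ih_i=0$,
$$F(v)=\sum_i\big[(u_i+t_i)v_i-1-\log v_i\big].$$
We split the indices into three sets.

**Case 1:** $I_1=\{i:v_i>A\}$. Here $|I_1|\le2n/A$, and
$$\sum_{I_1}(1+\log v_i)\le2n(1+\log A)/A=o(\mathcal E).$$
We have $u_i=(b/M)[s-(1-sb/M)e_i]$, as well as $Rkb/M=\mathcal E$ and $R|\beta|\sqrt{kd}=\sqrt2\,\mathcal E$. Hence
$$\sum_{I_1}(u_i+t_i)v_i=\mathcal E\big[s\langle1,\mu\rangle-(1-sb/M)\langle e,\mu\rangle+\sqrt2D(\mu)\big].$$

**Case 2:** $I_2=\{i\notin I_1:\ x_i<-\eta M\text{ or }|t_i|>\eta\}$. By (X2) and (Y2), $|I_2|\le ne^{-c\ell}$. Each term is at least $-A(|\lambda x_i|+|t_i|)-1-\log A$. By (6) and (Y2), the sum of these terms is at least $-o(\mathcal E)$.

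**Case 3:** the remaining set $I_0$. Here $u_i\ge1-2\eta$ and $|t_i|\le\eta$. Each term is at least
$$\log(u_i+t_i)\ge\log u_i+\frac{t_i}{u_i}-(1+C\eta)\frac{t_i^2}2 .$$

We have $I_0\subset I_*$ and $|I_*\setminus I_0|\le3n/A$. On $I_*$, we have $u_i\ge1/3$ and $|\log u_i|\le C|x_i|$. By (6) and (Y2), extending the sums of $\log u_i$ and $t_i/u_i$ from $I_0$ to $I_*$ costs $O(n/\sqrt A+d)=o(\mathcal E)$.

By (6) and the mean value theorem,
$$\sum_{I_*}\log u_i=\Phi-s\,\mathcal E+o(\mathcal E).$$
The vector $\sum_{I_*}y_i/u_i$ does not depend on $v$, and its norm is $O_P(\sqrt{nd})$. Hence $\sum_{I_*}t_i/u_i=o_P(\mathcal E)$. Finally, (Y1) gives
$$\tfrac12\sum_it_i^2\le\tfrac12n|\beta|^2(1+o_P(1))=(1-\tau)\,\mathcal E\,(1+o_P(1)).$$

All these error bounds are uniform in $v$. Add the three contributions, and let $\eta\to0$. ∎

### 9.2 The upper bound

We state two lemmas, deduce Proposition 7.2, and then prove the lemmas.

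**Lemma 9.1.** *For each $\epsilon>0$ there is $T$ with the following property. For large $n$, with probability at least $1-\epsilon$, some $\mu\ge0$ supported on $\{i:|e_i|\le T\}$ satisfies*
$$\langle1,\mu\rangle=1,\quad\|\mu\|\le\tfrac74,\quad\langle e,\mu\rangle\ge2-\tau-\epsilon,\quad D(\mu)\le(\sqrt2+\epsilon)(1-\tau).$$

**Lemma 9.2.** *Fix $\eta,C_0>0$, and let $I=\{i:|x_i|\le\eta M\}$. W.h.p., for every $z\in\mathbb R^m$ with $|z|\le C_0n/\ell$, some $\zeta\in\mathbb R^n$ supported on $I$ satisfies*
$$Y^\top\zeta=z,\qquad\max_i|\zeta_i|\le\eta,\qquad|\zeta|\le(1+\eta)|z|/\sqrt n .$$

*Proof of Proposition 7.2.* Fix a small $\eta>0$, and take $\mu$ from Lemma 9.1 with $\eta$ in place of $\epsilon$. For large $n$, its support is disjoint from $I_*$. Put $u_i=1+x_i/M$. Let $v_i^0=1/u_i$ on $I_*$, and $v_i^0=1$ elsewhere.

W.h.p., $|Y^\top v^0|\le\ell\sqrt{nd}$. Also,
$$R\,|Y^\top\mu|=\frac{nb}M\cdot\frac{\sqrt\tau\,D(\mu)}{1-\tau}=O(n/\ell).$$
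Lemma 9.2 therefore gives $\zeta^0$ and $\zeta^1$ with $Y^\top\zeta^0=-Y^\top v^0$ and $Y^\top\zeta^1=-RY^\top\mu$. Since $R^2kd/n=\mathcal E/(1-\tau)$, they satisfy
$$|\zeta^0|^2=o(\mathcal E),\qquad\tfrac12|\zeta^1|^2\le(1+C\eta)(1-\tau)\,\mathcal E .$$

Set $\zeta=\zeta^0+\rho\zeta^1$ and
$$v(\rho)=v^0+\zeta+\rho R\mu .$$
This vector is positive, and $Y^\top v=0$.

By (6), $v^0\cdot x\sim na$. Further, $\zeta\cdot x=O(\sqrt{n\mathcal E})=o(n)$ and $R\mu\cdot x=-na(1+o(1))$. This proves the claim about $v\cdot x$. Similarly, $\sum_iv_i\sim n$. The norm bound holds because $|v^0+\zeta|=O(\sqrt n)=o(R\sqrt k)$.

It remains to bound $F(v)+v\cdot x/M=\sum_i(u_iv_i-1-\log v_i)$. For $i\in I_*$, the term equals
$$\log u_i+u_i\zeta_i-\log(1+u_i\zeta_i)\le\log u_i+(1+C\eta)\zeta_i^2/2 .$$
For $i\notin I_*$, we have $u_i<1$ and $v_i\ge1$. The term is then at most $\rho Ru_i\mu_i=-\rho\,\mathcal Ee_i\mu_i/k$. Summing gives
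$$F(v)+v\cdot x/M\le\Phi+\mathcal E\big[-(2-\tau)\rho+(1-\tau)\rho^2+C\eta\big].$$
Choose $\eta$ small in terms of $\epsilon$. ∎

*Proof of Lemma 9.1.* For small $\delta>0$, let $\mathcal S$ be the set of $\mu$ with
$$0\le\mu_i\le T1_{\{|e_i|\le T\}},\quad\|\mu\|\le\tfrac32,\quad|\langle1,\mu\rangle-1|\le\delta,\quad\langle e,\mu\rangle\ge2-\tau-\delta .$$
This set is convex and compact. It lies in $\mathcal K$, because $\langle|e|,\mu\rangle\le2\langle e_+,\mu\rangle\le5$.

By (7), $W(f_+)=\sqrt2(1-\tau)+o_P(1)$. The argument for (7) also applies to the truncated vector $\min(f_+,T)1_{\{|e|\le T\}}$. As $T\to\infty$, the resulting limits approach those of $f_+$. Hence, for large $T=T(\delta)$, the truncated vector lies in $\mathcal S$ and has $W\le\sqrt2(1-\tau)+\delta$, w.h.p. By Lemma 8.1(b), w.h.p. some $\mu\in\mathcal S$ satisfies
$$D(\mu)\le\sqrt2(1-\tau)+2\delta .$$
If $\lim\tau<1$, divide $\mu$ by $\langle1,\mu\rangle$ and take $\delta$ small.

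Suppose instead that $\tau\to1$. We correct $\mu$ so that $D$ vanishes. Let $I=\{i:-T_0\le e_i\le0\}$ and $N=|I|$. By (X1), $N\sim(e^{T_0}-1)d$.

For unit $\omega$, the variable $\omega\cdot y_i$ has mean zero, variance one and a bounded fourth moment. Hence $\mathbb E(\omega\cdot y_i)_+\ge c_0>0$. By symmetrisation and contraction,
$$\mathbb E\sup_{|\omega|=1}\Big|\sum_{i\in I}\big[(\omega\cdot y_i)_+-\mathbb E(\omega\cdot y_i)_+\big]\Big|\le4\sqrt{Nm}.$$
Choose $T_0$ large in terms of $\epsilon$. Then, with probability at least $1-\epsilon/2$, we have $\sum_I(\omega\cdot y_i)_+\ge c_0N/2$ for all unit $\omega$.

This sum is the support function of $\{\sum_I\alpha_iy_i:0\le\alpha_i\le1\}$. That set therefore contains the ball of radius $c_0N/2$. Since $|Y^\top\mu|\le3\delta d$, there is $\mu^1$ supported on $I$ with $0\le\mu_i^1\le C\delta$ and $Y^\top\mu^1=-Y^\top\mu$.

Now $D(\mu+\mu^1)=0$. The other three quantities in the lemma change by $O(\delta)$, with a constant depending only on $T_0$. Take $\delta$ small, enlarge $T$ if necessary, and normalise. ∎

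*Proof of Lemma 9.2.* We may assume $z\ne0$. The vectors $\zeta$ that satisfy the support and norm conditions form a compact convex set. It suffices to show that its image under $Y^\top$ has support function at least $|z|$ in every unit direction $\omega$.

Put $\beta=(1+\eta/2)|z|\,\omega/n$. Let $\zeta_i=\beta\cdot y_i$ on $I\setminus I_\beta$, and $\zeta_i=0$ elsewhere. By (Y1), this $\zeta$ satisfies the conditions. By (X2), $|I|\sim n$. Hence (Y1) and (Y2) give
$$\omega\cdot Y^\top\zeta=|\beta|^{-1}\sum_{I\setminus I_\beta}(\beta\cdot y_i)^2\ge|\beta|\big(n(1-o_P(1))-Cd\ell\big)\ge|z| .$$
This holds w.h.p., simultaneously for all $z$ and $\omega$. ∎

## 10 The dependent setting

In this section we prove Theorem 5.1. Write $s_i=1+\hat\lambda\cdot h_i$. Let $\hat\lambda^{(i)}$ be the multiplier computed without observation $i$, and put $\tilde s_i=1+\hat\lambda^{(i)}\cdot h_i$.

The next lemma is deterministic. It plays the role that the count of support constraints plays in random convex programming [18].

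**Lemma 10.1.** *Suppose that $0$ is interior to the convex hull of every $n-1$ of the $h_i$. Then $\tilde s_i\le s_i$ for all $i$, and $\#\{i:\tilde s_i\le0\}\le4d$.*

*Proof of Theorem 5.1.* We first prove (i).

**Step 1: marginal tails.** We use standard consequences of (B1); see [17]. The covariance of $h_1$ lies between $K^{-1}I$ and $KI$. The sample satisfies Gaussian concentration for Lipschitz functions. Every one-dimensional marginal satisfies the curvature bounds of (B1). Here the lower bound is Prékopa's theorem, and the upper bound follows by differentiating the marginal density.

For unit $\omega$ and $t\ge0$, put $T(t)=-\log\mathbb P(\omega\cdot h_1\le-t)$. By the curvature bounds and (B2),
$$ct^2-C\le T(t)\le C(1+t^2),\qquad T'(t)\le C(1+t).$$
Hence $tT'(t)\le C(1+T(t))$. Write $p_\lambda(\epsilon)=\mathbb P(1+\lambda\cdot h_1\le\epsilon)$. Integrating the last inequality gives, for $0\le\epsilon<1$,
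$$p_\lambda(\epsilon)\le3\,p_\lambda(0)^{(1-\epsilon)^C},\qquad\text{while}\qquad p_\lambda(0)\ge\exp\{-C(1+|\lambda|^{-2})\}. \tag{18}$$

**Step 2: counting the large weights.** Every open half-space with $0$ on its boundary has probability at least $c$. Since $d=o(n)$, the Vapnik–Chervonenkis inequality shows that, with probability at least $1-e^{-cn}$, each of them contains two observations. On this event the problem is feasible and Lemma 10.1 applies.

By exchangeability, $\mathbb E\,p_{\hat\lambda^{(i)}}(0)\le5d/n$, where we set $\hat\lambda^{(i)}=0$ if it is undefined. Now use $\tilde s_i\le s_i$, (18) and Jensen's inequality. Restricted to the event above,
$$\mathbb E\,\#\{i:s_i\le\epsilon\}\le3n\,(5d/n)^{(1-\epsilon)^C}.$$
Taking $\epsilon=1/\ell$ gives $|\mathcal I|=O_P(d)$. Taking $\epsilon=1/2$ shows that $\mathcal I'=\{i:s_i\le1/2\}$ has at most $ne^{-c\ell}$ elements w.h.p.

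The same argument for a sample of size $n+1$ gives $\mathbb E\,p_{\hat\lambda}(0)\le5e^{-\ell}$. By (18), $|\hat\lambda|\le C/\sqrt\ell$ w.h.p.

**Step 3: the lower bound on $N_{\rm eff}$.** Let $\Xi$ be the matrix with rows $h_i-\mathbb Eh_i$. For unit $z$, the variable $|\Xi^\top z|$ is a 1-Lipschitz function of $\Xi$. Its second moment is $\operatorname{tr}\operatorname{Cov}(h_1)\asymp d$. Concentration and the usual net argument [19] give, w.h.p., $\|\Xi\|_{\rm op}\le C\sqrt n$ and
$$c\sqrt d\,|z|\le|\Xi^\top z|\le C\sqrt d\,|z|\qquad\text{whenever }|\operatorname{supp}z|\le q:=\Big\lfloor\frac{c_1d}{1+\ell}\Big\rfloor, \tag{19}$$
for a small constant $c_1>0$.

Take $z=\hat w-1/n$. Since $\sum_iz_i=0$, we have $\Xi^\top z=-n^{-1}\sum_ih_i$. This vector has norm at most $C$ w.h.p. The $\ell^1$ norm of $z$ satisfies
$$|z|_1=2\sum_i(1/n-\hat w_i)_+\le\frac2n\sum_i|\hat\lambda\cdot h_i|\le\frac C{\sqrt\ell}. \tag{20}$$

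If $q=0$, then $d\le C\ell$, and (20) gives $|z|\le C/\sqrt d$. Otherwise, order the coordinates of $z$ by absolute value, and cut them into blocks of size $q$. The Euclidean norms of the blocks after the first sum to at most $|z|_1/\sqrt q$. Applying (19) to each block gives
$$|z|\le C\Big(\frac{|\Xi^\top z|}{\sqrt d}+\frac{|z|_1}{\sqrt q}\Big). \tag{21}$$
So again $|z|\le C/\sqrt d$. Since $|\hat w|^2=|z|^2+1/n$, we obtain $N_{\rm eff}\ge cd$.

**Step 4: the mass.** The upper bound on $\sum_{\mathcal I}\hat w_i$ follows from (20). For the lower bound, let $x_i=h_i\cdot\mathbb Eh_1/|\mathbb Eh_1|$, so that $\sum_i\hat w_ix_i=0$.

Outside $\mathcal I'$, we have $|n\hat w_i-1|\le2|\hat\lambda\cdot h_i|$. By Cauchy–Schwarz, these indices contribute $|\mathbb Eh_1|+o_P(1)$ to $\sum_i\hat w_ix_i$. The indices in $\mathcal I'\setminus\mathcal I$ contribute $O(\ell e^{-c\ell})$. Hence $\sum_{\mathcal I}\hat w_i|x_i|\ge1/(2K)$ w.h.p.

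For a large constant $C_1$, we have $\mathbb E\sum_i(|x_i|-C_1\sqrt\ell)_+^2=o(d)$. Since $|\hat w|\le C/\sqrt d$, this gives $\sum_i\hat w_i(|x_i|-C_1\sqrt\ell)_+=o_P(1)$. Therefore $\sum_{\mathcal I}\hat w_i\ge c/\sqrt\ell$ w.h.p. Finally,
$$N_{\rm eff}\le|\mathcal I|\Big(\sum_{\mathcal I}\hat w_i\Big)^{-2}=O_P(d\ell).$$

For (ii), the bound $|\Xi^\top z|\le C$ and the estimates (19) and (21) remain valid, now with $q\ge cn$. Using $|z|_1\le2$ in (21) gives $|\hat w|^2\le C/n$. ∎

*Proof of Lemma 10.1.* Fix $i$, and put $z_j=(\hat\lambda^{(i)}-\hat\lambda)\cdot h_j/s_j$. Then $1+z_j>0$ for $j\ne i$. The two critical point equations give
$$\sum_jz_j=0,\qquad\sum_{j\ne i}\frac{z_j}{1+z_j}=0 .$$
Subtracting, we get
$$t:=-z_i=\sum_{j\ne i}\frac{z_j^2}{1+z_j}\ge0 .$$
Thus $\tilde s_i=s_i(1-t)\le s_i$.

For $j\neq i$, we have $z_j-1\le z_j^2/(1+z_j)\le t$. Hence $\sum_{j\ne i}z_j^2\le t(t+2)$. If $\tilde s_i\le0$, then $t\ge1$, and so $z_i^2\ge|z|^2/4$.

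The vector $z$ lies in the column space of the matrix with rows $h_j/s_j$. This space has dimension $d$ and does not depend on $i$. Whenever $\tilde s_i\le0$, the $i$-th diagonal entry of the orthogonal projection onto this space is therefore at least $1/4$. The diagonal entries are non-negative and sum to $d$, which proves the lemma. ∎
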